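# The Minimax Regret of Linear Bandits with Vanishing Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Lumbreras and Tomamichel (2024) introduced linear bandits on the unit sphere of $\mathbb R^d$ in which the sub-Gaussian noise vanishes as the action approaches the optimum. They proved a regret bound of $O(d^4\log^3T)$ and observed that the usual lower-bound arguments fail. We determine the minimax regret of this model, up to universal constants, for every dimension and horizon:
$$\Theta\big(d^2\min\{d,\ \log(1+T/d^2)\}\big).$$
Thus the regret grows logarithmically until $T$ is exponential in $d$, and then stays of order $d^3$ forever. Our algorithm treats a noisy reward as evidence that the optimum is far from the arm just pulled. Its guarantee extends to every compact action set, with high probability in general and in expectation when the optimal value is known. The lower bound uses only stationary Gaussian rewards. If merely the variance is required to vanish, we show that the minimax regret is $\Theta(d^2\log(1+T/d^2))$, which is unbounded in $T$.

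## 1 Introduction

A stochastic linear bandit on the unit sphere of $\mathbb R^d$, with noise of constant size, has minimax regret of order $d\sqrt T$ (Rusmevichientong and Tsitsiklis, 2010). In some applications, however, good actions also give reliable feedback. For example, a measurement aligned with a pure quantum state has a deterministic outcome, and the randomness increases with the misalignment (Lumbreras et al., 2022).

Lumbreras and Tomamichel (2024) modelled this effect by *vanishing noise*. Pulling a unit vector $a$ returns $\langle a,\theta\rangle$ plus sub-Gaussian noise with variance proxy at most $1-\langle a,\theta\rangle^2$, where $\theta$ is an unknown unit vector. Their algorithm has expected regret $O(d^4\log^3T)$. They also explained why standard lower bounds do not apply: near the optimum, two close parameters can produce very different reward distributions.

When the noise is also bounded, general variance-adaptive algorithms (Zhao et al., 2023) give regret $d^2\operatorname{polylog}(T)$ with high probability. These results leave the minimax rate undetermined in both $d$ and $T$. In particular, they do not say whether the regret must grow with $T$ at all. Our contributions are as follows.

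(i) We give an anytime algorithm with expected regret $O(d^2\min\{d,\log(1+T/d^2)\})$. This is $O(d^3)$ over an infinite horizon, although the sphere contains arms with arbitrarily small gaps. The noise law may be unknown and may depend on the history.

(ii) We prove a matching lower bound for all $d\ge2$ and $T\ge1$.

(iii) We extend the upper bound to arbitrary compact action sets, with no curvature assumption, provided that the variance proxy of each arm is at most twice its gap.

(iv) We show that under a variance condition alone the minimax regret is $\Theta(d^2\log(1+T/d^2))$. For a pure qubit state this gives $\Theta(\log T)$, improving the $O(\log^2T)$ bound of Lumbreras et al. (2024).

Appendix A discusses related work.

## 2 Problem Statement

The learner knows a compact action set $\mathcal A\subset\mathbb R^d$, where $d\ge2$. In round $t$ it pulls $a_t\in\mathcal A$ and observes
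$$r_t=\langle a_t,\theta\rangle+\varepsilon_t .$$
An *environment* consists of the unknown vector $\theta$ and a conditional law of $\varepsilon_t$ for every history $(a_1,r_1,\dots,r_{t-1},a_t)$. We write $\mathbb E_t$ for expectation given this history.

Fix an optimal arm $a^*$, and let $\mu^*=\langle a^*,\theta\rangle$. The gap of an arm and the regret are
$$\Delta(a)=\mu^*-\langle a,\theta\rangle,\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Delta(a_t).$$

In the *spherical model*, $\mathcal A$ is the unit sphere and $\|\theta\|=1$. Then $\mu^*=1$ and $\Delta(a)=\|a-\theta\|^2/2$. We consider two noise conditions:
$$\mathbb E_t\,e^{\lambda\varepsilon_t}\le\exp\Big(\tfrac{\lambda^2}{2}\big(1-\langle a_t,\theta\rangle^2\big)\Big)\quad\text{for all }\lambda\in\mathbb R,\tag{SG}$$
$$\mathbb E_t\,\varepsilon_t=0,\qquad \mathbb E_t\,\varepsilon_t^2\le1-\langle a_t,\theta\rangle^2.\tag{Var}$$
Condition (SG) is the model of Lumbreras and Tomamichel (2024), and it implies (Var). Let $R_{\rm SG}(d,T)$ and $R_{\rm Var}(d,T)$ be the corresponding minimax regrets. Each is the infimum, over possibly randomized algorithms, of the supremum of $\mathbb E\,\mathrm{Reg}_T$ over spherical environments satisfying the condition.

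Our main upper bound holds in a more general setting.

**Assumption 2.1.** All gaps are at most $2$, and $\mathbb E_t\,e^{\lambda\varepsilon_t}\le e^{\lambda^2\Delta(a_t)}$ for all $\lambda\in\mathbb R$ and all histories.

**Remark 2.1.** On the sphere, $1-\langle a,\theta\rangle^2\le2\Delta(a)$, so (SG) implies Assumption 2.1. These conditions only bound the noise from above. A poor arm may be noiseless, or may be noiseless for a long time and then become noisy.

**Notations.** Norms are Euclidean and logarithms are natural unless indicated. Asymptotic notation hides only universal constants. We set
$$\Lambda(d,T)=\min\{d,\ \log(1+T/d^2)\}.$$

## 3 Our Algorithm: QuietElim

QuietElim works in epochs $k=0,1,\dots$. Epoch $k$ starts with a set $\mathcal A_k$ of surviving arms, whose gaps should be at most $g_k=2^{1-k}$, and an estimate $\nu_k$ of $\mu^*$. It uses two geometric objects, constructed in Lemmas B.1 and B.2.

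**(i) Nets.** An *$h$-net* of a bounded set $A$ is a set $S\subseteq A$ with $|S|\le(3/h)^d$, together with a map $\pi:A\to S$ that fixes $S$ pointwise, such that
$$|\langle a-\pi(a),v\rangle|\le h\sup_{x,y\in A}\langle x-y,v\rangle\qquad\text{for all }a\in A,\ v\in\mathbb R^d.\tag{1}$$

**(ii) Designs.** A *design* for a finite set $S$ is a list $b_1,\dots,b_{2d^2}\in S$, with repetitions allowed, and coefficients $w_i(x)$ such that
$$x=\sum_iw_i(x)b_i,\qquad\sum_iw_i(x)^2\le\frac1d\qquad\text{for all }x\in S.\tag{2}$$

> **Algorithm 1: QuietElim.** Input: action set $\mathcal A$ and $\delta\in(0,1)$.
>
> Set $\mathcal A_0=\mathcal A$ and $\nu_0=0$. For $k=0,1,\dots$:
>
> 1. Set $g=2^{1-k}$, $\ h=\min\{1/16,\,2^{-k/(4d)}\}$ and $L=\lceil10d+2k+\log(1/\delta)\rceil$.
> 2. Take an $h$-net $(S,\pi)$ of $\mathcal A_k$, and initialize the active set $S'=S$.
> 3. If $k<16d$ (Phase I), set $n=1$ and $q=\lceil2^{10}L/(dg)\rceil$. Otherwise (Phase II), set $n=\lceil2^{16}h/(dg)\rceil$ and $q=2L$.
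> 4. For each *block* $j=1,\dots,n$:
>    - Take a design $(b_i,w_i)$ for $S'$. For each $i$, pull $b_i$ in $q$ consecutive rounds, called a *group*. Denote the rewards by $r_{i,1},\dots,r_{i,q}$ and their mean by $\bar r_i$.
>    - Set $f_j(x)=\sum_iw_i(x)\bar r_i$ for $x\in S'$.
>    - In Phase II, *flag* each $b_i$ with $\frac1q\sum_{l=1}^q(r_{i,l}-\nu_k)^2>16hg$. Delete the flagged arms from $S'$, unless this would empty it.
> 5. Set $\hat f(x)=\frac1n\sum_jf_j(x)$ for $x\in S'$, and $\nu_{k+1}=\max_{x\in S'}\hat f(x)$.
> 6. Set $\mathcal A_{k+1}=\{a\in\mathcal A_k:\ \pi(a)\in S',\ \hat f(\pi(a))\ge\nu_{k+1}-3g/16\}$.

The length of epoch $k$ is the deterministic number $T_k=2d^2nq$.

### 3.1 Phase I (Elimination by Rewards)

The first $16d$ epochs perform phased elimination with an optimal design (Lattimore and Szepesvári, 2020, Chapter 22). When all surviving gaps are at most $g$, all variance proxies are at most $2g$. Hence $O(dL/g)$ pulls suffice to halve the gaps, and they cost $O(dL)$ regret. This cost does not decrease with $k$, so continuing in the same way would give an unbounded regret guarantee.

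### 3.2 Phase II (Elimination by Rewards and Noise)

Once $g$ is exponentially small in $d$, an epoch has more blocks than a fine net has points. The net point $\pi(a^*)$ has variance proxy at most $2hg$. An arm that shows much more noise than this cannot be $\pi(a^*)$, so it can be deleted without estimating its mean.

Each block therefore either deletes a point or has realized squared noise of order at most $hg$ per pull. Few blocks can delete a point. As a result, the epoch can be shortened by a factor of order $h$, and the costs of the epochs become summable.

**Remark 3.1.** A single noise test at the start of the epoch would not suffice, since the environment could raise the noise afterwards. We test the same observations that enter the estimator, and use a concentration inequality in terms of their realized squares.

### 3.3 A Data-Adaptive Restart Rule

If QuietElim discards $a^*$, its regret may become linear. When $\mu^*$ is known, as it is on the sphere, the learner can detect this from its rewards.

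> **Algorithm 2: Restarted QuietElim.** Input: $\mathcal A$ and $\mu^*$.
>
> Set $\delta=e^{-d}/4$, $\ G=\sum_{k\ge0}g_kT_k$ and $H=2G+\log(1/\delta)$. Run QuietElim with parameter $\delta$. Whenever the sum of $\mu^*-r_t$ over the current run exceeds $H$, start a fresh run.

We show in Appendix B.3 that $G=O(d^3)$ for this choice of $\delta$. Neither algorithm needs to know $T$.

## 4 Theoretical Results

**Theorem 4.1 (Regret of QuietElim).** Let $\mathcal A\subset\mathbb R^d$ be compact and let Assumption 2.1 hold.

(a) With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $T\ge1$,
$$\mathrm{Reg}_T=O\big(d\,(d+\log(1/\delta))\,\Lambda(d,T)\big).$$

(b) If $\mu^*$ is known, Algorithm 2 satisfies $\mathbb E\,\mathrm{Reg}_T=O(d^2\Lambda(d,T))$ for all $T\ge1$.

**Theorem 4.2 (Lower bound).** For all $d\ge2$, all $T\ge1$ and every algorithm, some spherical environment satisfying (SG) has
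$$\mathbb E\,\mathrm{Reg}_T=\Omega\big(d^2\Lambda(d,T)\big).$$
In this environment each reward is Gaussian, possibly degenerate, with a law that depends only on the arm pulled.

**The minimax rate.** Theorems 4.1(b) and 4.2 give
$$R_{\rm SG}(d,T)=\Theta\big(d^2\min\{d,\log(1+T/d^2)\}\big).$$
The minimax regret is of order $T$ for $T\le d^2$. It then grows logarithmically, and it is of order $d^3$ for all $T\ge d^2e^d$.

**The role of the tails.** The regret no longer saturates if (SG) is weakened to (Var).

**Theorem 4.3 (Vanishing variance).** For all $d\ge2$ and $T\ge1$,
$$R_{\rm Var}(d,T)=\Theta\big(d^2\log(1+T/d^2)\big).$$
The upper bound is attained by an anytime, polynomial-time algorithm. The lower bound holds for rewards in $\{-1,+1\}$.

To see why the two conditions differ, consider a binary reward with gap $g$. Its variance comes from an event of probability $g/2$. Detecting that variance takes about $1/g$ pulls, and so costs constant regret at every scale.

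**Comparison with Lumbreras et al. (2024).** For $d=3$, binary rewards describe projective measurements of a pure qubit state with Bloch vector $\theta$. The infidelity between the measurement direction and the state is $\Delta(a)/2$. Lumbreras et al. (2024) proved an upper bound $O(\log^2T)$ and a lower bound $\Omega(\log T)$ for this problem. Theorem 4.3 shows that the latter is tight.

**Remark 4.1.** The nets in Algorithm 1 can have size exponential in $d$. For $T\le d^2e^d$, the polynomial-time algorithm of Theorem 4.3 is already optimal under (SG). We have not optimized numerical constants.

## 5 Proof Techniques

This section is an overview. The full proofs are in Appendices B–D.

*Proof sketch (Theorem 4.1).* We show by induction that $a^*$ survives and that all gaps in $\mathcal A_k$ are at most $g_k$. In Phase II, at most $|S|\le hn$ of the $n$ blocks contain a flag. Their squared noise is $O(g)$ per pull, while that of the other blocks is $O(hg)$. The estimator thus behaves as if every variance were $O(hg)$.

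For $\delta=e^{-d}/4$, epoch $k$ costs $O(d(d+k)2^{-k/(4d)})$, and these costs sum to $O(d^3)$. Optional stopping shows that even a failed run of Algorithm 2 costs $O(d^3)$ in expectation.

*Proof sketch (Theorem 4.2).* We hide $\theta$ in a sequence of balls with random centres and geometrically decreasing radii $\rho_k$. The noise level changes only at the boundaries of these balls. Until the learner hits ball $k$, the noise level says almost nothing about its position.

That position is specified by $d-1$ random signs. Each reward carries $O(\rho_k^2/d)$ nats about them, and a blind guess hits the ball with probability $e^{-\Omega(d)}$. Reaching the ball therefore takes either $\Omega(d^2/\rho_k^2)$ or $e^{\Omega(d)}$ rounds. Each of the first $\Omega(d)$ scales costs $\Omega(d^2)$ regret.

*Proof sketch (Theorem 4.3).* We pull small perturbations of the current estimate of $\theta$. The mean squared error then obeys a contracting linear recursion, so no confidence intervals are needed. The lower bound follows from the van Trees inequality.

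## 6 Conclusion

We have determined the minimax regret of linear bandits with vanishing noise, under both the sub-Gaussian and the variance condition. The two rates agree until the horizon is exponential in the dimension. After that, the sub-Gaussian regret remains of order $d^3$, while the other continues to grow. The exact rates under moment conditions between (Var) and (SG) remain open.

# Appendix

## A Related Works

**Works on heteroscedastic noise.** Kirschner and Krause (2018) use weighted least squares when the noise level of each arm is known. Lumbreras and Tomamichel (2024), the closest work to ours, derive the weights from a confidence region for $\theta$.

For bounded noise with conditional variances $\sigma_t^2$, regret $\widetilde O\big(d(\sum_t\sigma_t^2)^{1/2}+d\big)$ is attainable with known variances (Zhou and Gu, 2022) and with unknown variances (Zhao et al., 2023). Substituting $\sum_t\sigma_t^2\le2\,\mathrm{Reg}_T$ gives the bound $d^2\operatorname{polylog}(T)$ quoted in the introduction. Ito et al. (2020) prove related small-loss bounds for adversarial linear bandits, and Ezer et al. (2026) study noise caused by a random parameter. None of these results gives a horizon-independent bound under (SG).

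**Works on bounded regret.** With finitely many arms, bounded regret is possible given suitable knowledge of the optimal value and the gap (Bubeck et al., 2013), or suitable structure (Lattimore and Munos, 2014). Those bounds depend on the gaps. Ours is uniform over instances with a continuum of arms.

**Tools.** Lemma B.4 builds on the inequality $u-u^2\le\log(1+u)$, as used by Cesa-Bianchi et al. (2007). Appendix C combines Fano's inequality with coordinate flips on a hypercube, a familiar device in linear bandit lower bounds (Dani et al., 2008). In Appendix D, the symmetric perturbations follow Lumbreras and Tomamichel (2024), and the Fisher information calculation parallels that of Gill and Massar (2000).

## B Regret Analysis for QuietElim

We begin with four auxiliary facts.

**Lemma B.1.** Every nonempty bounded set $A\subset\mathbb R^d$ has an $h$-net for every $h\in(0,1]$.

*Proof.* The closed convex hull of $A-A$ is the unit ball of a norm on its span, and $A$ lies in a translate of this ball. Let $S$ be a maximal subset of $A$ whose points are more than $h$ apart in this norm. Comparing volumes gives $|S|\le(1+2/h)^d\le(3/h)^d$.

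Let $\pi(a)$ be a nearest point of $S$ to $a$. By maximality, $(a-\pi(a))/h$ belongs to the unit ball, which implies (1). ∎

**Lemma B.2.** Every nonempty finite set $S\subset\mathbb R^d$ has a design.

*Proof.* The case $S=\{0\}$ is trivial. Otherwise, work in the span of $S$. The Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1) gives a distribution $\xi$ on at most $d(d+1)/2$ points of $S$ such that $U=\sum_b\xi_bbb^\top$ is invertible and $x^\top U^{-1}x\le d$ for all $x\in S$.

List each $b$ exactly $\lceil d^2\xi_b\rceil$ times, and pad the list with points of $S$ to length $2d^2$. Then $V=\sum_ib_ib_i^\top\succeq d^2U$. The coefficients $w_i(x)=x^\top V^{-1}b_i$ satisfy $\sum_iw_i(x)b_i=x$ and $\sum_iw_i(x)^2=x^\top V^{-1}x\le1/d$. ∎

**Lemma B.3.** Under Assumption 2.1,
$$\mathbb E_t\varepsilon_t=0,\qquad\mathbb E_t\varepsilon_t^2\le2\Delta(a_t),\qquad\mathbb E_t\varepsilon_t^4\le64\Delta(a_t)^2.$$
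Moreover, for a group of $q$ pulls of an arm $b$, conditionally on the past,
$$\Pr\Big\{\sum_{t\in\text{group}}\varepsilon_t^2>8q\Delta(b)\Big\}\le e^{-q/2}.$$

*Proof.* The first two claims follow by expanding the moment generating function at $\lambda=0$. If the gap $\Delta$ of the arm is zero, the noise is zero and the other claims are trivial.

Otherwise, substitute $\lambda=Z/(2\sqrt\Delta)$ in Assumption 2.1, where $Z$ is an independent standard normal variable. Averaging over $Z$ gives
$$\mathbb E_t\,e^{\varepsilon_t^2/(8\Delta)}\le\mathbb E\,e^{Z^2/4}=\sqrt2 .$$
The fourth-moment bound follows from $e^y\ge1+y^2/2$ for $y\ge0$. Iterating the display over the group and applying Markov's inequality bounds the probability by $2^{q/2}e^{-q}\le e^{-q/2}$. ∎

**Lemma B.4.** Let $(u_t)$ be a finite martingale difference sequence with finite fourth moments. With probability at least $1-2e^{-L}$,
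$$\Big|\sum_tu_t\Big|\le\sum_tu_t^2+8\sum_t\mathbb E_tu_t^4+L.$$

*Proof.* We claim that $e^{u-u^2}\le1+u+8u^4$ for all real $u$. For $u\ge-1/2$, this follows from $u-u^2\le\log(1+u)$. For $u<-1/2$, the left side is at most $1$ and $8u^4\ge|u|$.

Therefore $\mathbb E_te^{u_t-u_t^2}\le\exp(8\,\mathbb E_tu_t^4)$, so $\exp\big(\sum_t(u_t-u_t^2-8\,\mathbb E_tu_t^4)\big)$ has expectation at most one. Apply Markov's inequality, and repeat the argument for $-u_t$. ∎

Let $\mathcal I_k$ be the event that

- $a^*\in\mathcal A_k$,
- all arms of $\mathcal A_k$ have gap at most $g_k$, and
- $|\nu_k-\mu^*|\le g_k$, if $k\ge1$.

The event $\mathcal I_0$ always holds. Within epoch $k$, write $x^*=\pi(a^*)$. On $\mathcal I_k$, property (1) gives
$$|\langle a-\pi(a),\theta\rangle|\le hg\quad\text{for all }a\in\mathcal A_k,\qquad\text{and hence}\quad\Delta(x^*)\le hg.\tag{3}$$
Call the epoch *accurate* if, at its end, $x^*\in S'$ and $|\hat f(x)-\langle x,\theta\rangle|\le g/16$ for all $x\in S'$. In the next two lemmas, probabilities are conditional on the history before the epoch, and that history is assumed to satisfy $\mathcal I_k$.

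### B.1 Phase I Analysis

**Lemma B.5.** An epoch of Phase I is accurate with probability at least $1-2|S|e^{-L}$.

*Proof.* No point is deleted, so $x^*\in S'$. For $x\in S$, property (2) gives $\hat f(x)-\langle x,\theta\rangle=\sum_tc_t\varepsilon_t$, with fixed coefficients satisfying $\sum_tc_t^2\le1/(dq)$. The moment generating function of this sum is at most $\exp(\lambda^2g/(dq))$. Its absolute value thus exceeds $g/16$ with probability at most $2\exp(-gdq/2^{10})\le2e^{-L}$. Take a union bound over $S$. ∎

### B.2 Phase II Analysis

**Lemma B.6.** An epoch of Phase II is accurate with probability at least $1-(2|S|+2d^2n)e^{-L}$.

*Proof.* **Step 1: parameters.** Here $k\ge16d$ and $h=2^{-k/(4d)}\ge2^{-k/4}$, so $4g\le h$. Since $2^{k/4}\ge16^d\ge d\,3^d$,
$$hn\ \ge\ \frac{2^{16}h^2}{dg}\ \ge\ \frac{2^{k/2}}d\ \ge\ 3^d\,2^{k/4}=(3/h)^d.\tag{4}$$
In particular, $|S|\le hn$ and $h^2n\ge1$.

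**Step 2: the noise test.** Let $\mathcal E$ be the event that every group of the epoch satisfies $\sum\varepsilon_t^2\le8q\Delta(b)$, where $b$ is the arm of that group. There are $2d^2n$ groups and $q=2L$. By Lemma B.3, $\Pr(\mathcal E^c)\le2d^2ne^{-L}$.

Every $b\in S$ satisfies $|\langle b,\theta\rangle-\nu_k|\le2g\le\sqrt{hg}$. By the triangle inequality, the root mean squares of $r_t-\nu_k$ and of $\varepsilon_t$ over a group differ by at most $\sqrt{hg}$. A flag is raised exactly when the former exceeds $4\sqrt{hg}$. On $\mathcal E$, this has three consequences.

- The arm $x^*$ is never flagged, by (3) and $\sqrt8+1<4$. Hence it stays active, and all flagged arms are deleted. At most $|S|\le hn$ blocks therefore contain a flag.
- In a block without a flag, every group has $\sum\varepsilon_t^2\le25qhg$.
- In any block, every group has $\sum\varepsilon_t^2\le8qg$.

**Step 3: estimation.** Fix $x\in S$. For a round $t$ in group $i$ of some block, define $c_t=w_i(x)/(nq)$ if $x$ is active at the start of that block, and $c_t=0$ otherwise. These coefficients are predictable. If $x$ is still active at the end of the epoch, then
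$$\hat f(x)-\langle x,\theta\rangle=\sum_tc_t\varepsilon_t .$$
By (2) and Step 2, on $\mathcal E$,
$$\sum_tc_t^2\varepsilon_t^2\le\frac{n\cdot25qhg+hn\cdot8qg}{d\,(nq)^2}=\frac{33hg}{dnq}.$$
Also by (2), the bound $\sum_tc_t^4\le1/(d^2n^3q^3)$ holds surely.

Put $u_t=(32q/g)\,c_t\varepsilon_t$, and recall that $gdn\ge2^{16}h$. On $\mathcal E$,
$$\sum_tu_t^2\le\frac{33\cdot2^{10}\,qh}{gdn}\le q.$$
By Lemma B.3 and Step 1,
$$8\sum_t\mathbb E_tu_t^4\le\frac{2^{29}q}{g^2d^2n^3}\le\frac{q}{8h^2n}\le\frac q8 .$$

Apply Lemma B.4 to $(u_t)$ for every $x\in S$, without conditioning on $\mathcal E$. All these applications succeed with probability at least $1-2|S|e^{-L}$. If $\mathcal E$ also holds, then $|\sum_tu_t|\le q+q/8+q/2\le2q$ for every $x$. Equivalently, $|\sum_tc_t\varepsilon_t|\le g/16$. ∎

### B.3 High-Probability Regret (Proof of Theorem 4.1(a))

**Induction step.** Suppose that $\mathcal I_k$ holds and epoch $k$ is accurate. Since $h\le1/16$, (3) gives
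$$\mu^*-g/8\le\hat f(x^*)\le\nu_{k+1}\le\mu^*+g/16.$$
Thus $|\nu_{k+1}-\mu^*|\le g_{k+1}$. Also $\hat f(x^*)\ge\nu_{k+1}-3g/16$, so $a^*\in\mathcal A_{k+1}$. Finally, every $a\in\mathcal A_{k+1}$ satisfies
$$\langle a,\theta\rangle\ge\hat f(\pi(a))-\frac{2g}{16}\ge\nu_{k+1}-\frac{5g}{16}\ge\mu^*-\frac{7g}{16}.$$
Hence $\mathcal I_{k+1}$ holds.

**Failure probability.** In both phases, $|S|\le48^d2^k$. In Phase II, (4) shows that $2^{16}h/(dg)\ge1$. So $n\le2^{17}h/(dg)$, and $2d^2n\le2^{13}d\,2^k$. By Lemmas B.5 and B.6, given $\mathcal I_k$, epoch $k$ fails to be accurate with probability at most
$$(2\cdot48^d+2^{13}d)\,2^ke^{-L}\le\tfrac12e^{10d}\,2^ke^{-L}\le\delta\,2^{-k-1}.$$
With probability at least $1-\delta$, all the events $\mathcal I_k$ therefore hold. In that case epoch $k$ costs at most $g_kT_k$.

**Summing the costs.** Write $D=d+\log(1/\delta)$. In Phase I, $L=O(D)$ and
$$2^{k+1}d^2\le T_k\le2^{12}dL/g_k,$$
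so each epoch costs $O(dD)$. In Phase II, $g_kT_k\le2^{19}dL\,2^{-k/(4d)}$. Since $\sum_k2^{-k/(4d)}=O(d)$ and $\sum_kk\,2^{-k/(4d)}=O(d^2)$, we obtain
$$G=\sum_{k\ge0}g_kT_k=O(d^2D).\tag{5}$$
There are three cases.

- If Phase II has begun by round $T$, then $T\ge T_{16d-1}\ge2^{16d}d^2$. So $\Lambda(d,T)=d$, and (5) gives the claim.
- If Phase II has not begun and $T\ge d^2$, at most $\min\{16d,\,1+\log_2(T/d^2)\}=O(\Lambda(d,T))$ epochs have begun. Each costs $O(dD)$.
- If $T<d^2$, then $\mathrm{Reg}_T\le2T=O(d^2\Lambda(d,T))$. ∎

### B.4 Expected Regret (Proof of Theorem 4.1(b))

Now $\delta=e^{-d}/4$, so $H=O(d^3)$ by (5). We count time and regret from the start of a run, and set
$$W_t=\sum_{s\le t}(\mu^*-r_s)=\mathrm{Reg}_t-\sum_{s\le t}\varepsilon_s .$$
Assumption 2.1 holds after every history. The next two arguments therefore apply to each run, conditionally on everything that precedes it.

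**A run is rarely interrupted.** Consider QuietElim without restarts. The process $\exp(-\sum_{s\le t}\varepsilon_s-\mathrm{Reg}_t)$ is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-\delta$,
$$W_t\le2\,\mathrm{Reg}_t+\log(1/\delta)\quad\text{for all }t.$$
On the event of Appendix B.3 we also have $\mathrm{Reg}_t\le G$ for all $t$. Hence, with probability at least $1-2\delta\ge1/2$, the run is never interrupted and satisfies the bound of part (a). The expected number of runs is thus at most $2$.

**Every run has small expected cost.** Let $\tau$ be the length of a run, truncated at the horizon $T$, and let $R=\mathbb E\,\mathrm{Reg}_\tau$. Since $\tau$ is a bounded stopping time, $R=\mathbb EW_\tau$. The restart rule gives $W_\tau\le H+2+|\varepsilon_\tau|$. Moreover,
$$\mathbb E|\varepsilon_\tau|\le\Big(\mathbb E\sum_{t\le\tau}\varepsilon_t^2\Big)^{1/2}\le\sqrt{2R}\le R/2+1.$$
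Therefore $R\le2H+6$.

**Combining the bounds.** The total expected regret of Algorithm 2 is at most $4H+12=O(d^3)$. This proves the claim when $\Lambda(d,T)=d$.

Otherwise, let $y=T/d^2$, so that $1+y\le e^d$. Splitting according to whether the first run succeeds, the expected regret is at most
$$O(d^2\Lambda(d,T))+2\delta\cdot2T.$$
The last term equals $d^2ye^{-d}$, which is at most $d^2y/(1+y)\le d^2\log(1+y)=d^2\Lambda(d,T)$. ∎

## C Lower Bound under Vanishing Sub-Gaussian Noise

Let $p=d-1$. For $z\in\mathbb R^p$ with $\|z\|\le1/2$, define the unit vector
$$\psi(z)=\big(z,\sqrt{1-\|z\|^2}\big).$$
Its Jacobian $J(z)$ satisfies
$$J(z)^\top\psi(z)=0,\qquad\|J(z)\|_{\rm op}^2=\frac1{1-\|z\|^2}\le\frac43.\tag{6}$$

### C.1 The Environments

Assume $p\ge32$. Set $\rho_k=16^{-k}$, and choose $K\ge1$ with $\rho_K^2\le2^{-27}p^2e^{-p/8}$. Draw $u_1,\dots,u_K$ independently and uniformly from $\{-1,1\}^p$, and define
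$$z_k=\frac1{\sqrt p}\sum_{j\le k}\rho_ju_j,\qquad c_k=\psi(z_k),\qquad\theta=c_K,$$
with $z_0=0$. Each coordinate of $z_k$ has absolute value at most $1/(15\sqrt p)$, so $\|z_k\|\le1/15$. By (6),
$$\|\theta-c_k\|\le\sqrt{4/3}\,\rho_k/15\le\rho_k/8.\tag{7}$$

Condition (SG) forces the noise to vanish at $-\theta$ as well, so we treat antipodal arms together. For an arm $a$, let $\bar a=a$ if its last coordinate is nonnegative, and $\bar a=-a$ otherwise. Define its *level* by
$$\ell(a)=\min\{k\in\{1,\dots,K\}:\ \|\bar a-c_k\|>\rho_k/4\},$$
with $\ell(a)=K+1$ if there is no such $k$.

If $\ell(a)\le K$, the noise at $a$ is an independent centred Gaussian with standard deviation $\rho_{\ell(a)}/16$. If $\ell(a)=K+1$, the noise is zero.

**Lemma C.1.** Every such environment satisfies (SG). Moreover, for $1\le j\le K$:

(i) if $\ell(a)\le j$, then $\Delta(a)\ge\rho_j^2/512$;

(ii) if $\ell(a)\ge j$, then $\|\bar a-\theta\|\le32\rho_j$.

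*Proof.* The last coordinates of $\bar a$ and $\theta$ are nonnegative, so $\langle\bar a,\theta\rangle\ge-1/15$. Therefore
$$2\Delta(a)\ge1-\langle a,\theta\rangle^2=\tfrac12\|\bar a-\theta\|^2\,(1+\langle\bar a,\theta\rangle)\ge\tfrac14\|\bar a-\theta\|^2 .$$
If $\ell=\ell(a)\le K$, then (7) gives $\|\bar a-\theta\|\ge\rho_\ell/8$. The right side above is then at least $\rho_\ell^2/256$, which proves both (SG) and (i).

Claim (ii) is trivial for $j=1$, since $32\rho_1=2$. For $j\ge2$, we have $\|\bar a-c_{j-1}\|\le\rho_{j-1}/4$. By (7), $\|\bar a-\theta\|\le3\rho_{j-1}/8=6\rho_j$. ∎

### C.2 The Time Needed to Pass a Level

**Lemma C.2.** Let $1\le k\le K$ and $t\le\min\{2^{-27}p^2/\rho_k^2,\ e^{p/8}\}$. For every algorithm, averaging over the random environment,
$$\Pr\{\ell(a_s)\le k\text{ for all }s\le t\}\ge1/2.$$

*Proof.* Condition on the algorithm's random seed and on all $u_j$ with $j\ne k$. Only $u=u_k$ and the noise remain random.

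**Step 1: an auxiliary environment.** Keep the mean rewards, but change the standard deviation at $a$ to $\rho_{j(a)}/16$, where $j(a)=\min\{\ell(a),k\}$. Reward laws are unchanged at all arms of level at most $k$. The two environments can thus be coupled until the first arm of higher level is chosen, and the probability in the lemma is the same in both.

We work in the auxiliary environment from now on. The function $j(\cdot)$ depends only on $c_1,\dots,c_{k-1}$, so the variances do not depend on $u$.

**Step 2: information about $u$.** Let $Y$ be the history of the first $t$ rounds, and let $Q_u$ be its law given $u$. Let $u^{(i)}$ be $u$ with its $i$th sign flipped, let $\theta^{(i)}$ be the corresponding parameter, and put $v_i=\theta-\theta^{(i)}$.

The signs are independent. Hence the mutual information $I(u;Y)$ is at most the sum, over $i$, of the information between sign $i$ and $Y$ given all the other signs. Convexity of the KL divergence and its chain rule then give
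$$\begin{aligned}I(u;Y)&\le\sum_{i=1}^p\mathbb E\,\mathrm{KL}\Big(Q_u\,\Big\|\,\frac{Q_u+Q_{u^{(i)}}}2\Big)\\&\le\sum_{i=1}^p\mathbb E\,\mathrm{KL}(Q_u\|Q_{u^{(i)}})=\mathbb E\sum_{s\le t}\frac{128}{\rho_{j(a_s)}^2}\sum_{i=1}^p\langle a_s,v_i\rangle^2.\end{aligned}\tag{8}$$

Let $\eta=2\rho_k/\sqrt p$. Then $v_i=\pm\eta e_i+\gamma_ie_d$. Both parameters have unit norm and agree outside coordinates $i$ and $d$, so
$$|\gamma_i|=\frac{\big|\theta_i^2-(\theta^{(i)}_i)^2\big|}{\theta_d+\theta^{(i)}_d}\le\frac{\eta}{\sqrt p}.$$
It follows that $\sum_i\langle y,v_i\rangle^2\le2\eta^2\|y\|^2$ for every $y\in\mathbb R^d$. The unit norms also give $\langle\theta,v_i\rangle=\|v_i\|^2/2\le\eta^2$.

Now write $\bar a=(\bar a-\theta)+\theta$. Using Lemma C.1(ii) and $p\eta^2=4\rho_k^2\le4\rho_{j(a)}^2$, we get
$$\sum_i\langle a,v_i\rangle^2\le4\eta^2\|\bar a-\theta\|^2+2p\eta^4\le2^{13}\eta^2\rho_{j(a)}^2 .$$
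Substituting in (8) yields
$$I(u;Y)\le2^{20}\,t\,\eta^2=2^{22}\,t\rho_k^2/p\le p/32.$$

**Step 3: blind guesses fail.** Fix an arm $a$. Let $a'$ consist of the first $p$ coordinates of $\bar a$, and put $y=(a'-z_{k-1})/\rho_k$. If $\|\bar a-c_k\|\le\rho_k/4$, then $\|y-u/\sqrt p\|^2\le1/16$. In that case $u$ disagrees with the sign vector of $y$ in at most $p/16$ coordinates. By Hoeffding's inequality, this has probability at most $\exp(-2p(7/16)^2)\le e^{-p/4}$.

Let $E$ be the event that $\|\bar a_s-c_k\|\le\rho_k/4$ for some $s\le t$. Let $P$ be the joint law of $(u,Y)$, and let $P'$ be the product of its marginals. A union bound gives $P'(E)\le te^{-p/4}\le e^{-p/8}$.

Data processing applied to the indicator of $E$ gives Fano's inequality in the form
$$P(E)\log\frac1{P'(E)}\le I(u;Y)+\log2 .$$
Thus $P(E)\le(p/32+\log2)/(p/8)\le1/2$. Outside $E$, all of the first $t$ arms have level at most $k$. ∎

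### C.3 Proof of Theorem 4.2

Fix $t\le e^{p/8}$, and let $k\ge1$ be the smallest index with $\rho_k^2\le2^{-27}p^2/t$. Then $k\le K$ and $\rho_k^2\ge2^{-35}\min\{1,p^2/t\}$. By Lemmas C.1(i) and C.2,
$$\mathbb E\,\Delta(a_t)\ge2^{-45}\min\Big\{1,\frac{p^2}t\Big\}\ge2^{-45}\frac{p^2}{p^2+t-1}.$$
Summing up to $T'=\min\{T,\lfloor e^{p/8}\rfloor\}$ gives
$$\mathbb E\,\mathrm{Reg}_T\ge2^{-45}\,p^2\log(1+T'/p^2).$$

There is a universal $p_0\ge32$ such that $\log(1+\lfloor e^{p/8}\rfloor/p^2)\ge p/16$ for all $p\ge p_0$. Since $d/2\le p\le d$, the bound is then $\Omega(d^2\Lambda(d,T))$. It holds on average over the environments, and hence for at least one of them.

If $p<p_0$, then $d^2\Lambda(d,T)\le p_0^3$ is bounded by a universal constant. Take $\theta=\pm e_1$ with equal probabilities and no noise. The first round alone has expected regret $1$, which suffices. ∎

## D Vanishing Variance (Proof of Theorem 4.3)

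### D.1 Upper Bound

Start from any unit vector $\hat\theta_0$. In epoch $k\ge0$, write $c=\hat\theta_k$, $s=2^{-k/2}$ and $q=24d\,2^k$. Choose an orthonormal basis $v_1,\dots,v_{d-1}$ of $c^\perp$. Pull each of the arms
$$c,\qquad a_i^\pm=\sqrt{1-s^2}\,c\pm sv_i\quad(1\le i\le d-1)$$
exactly $q$ times, and let $\bar r(\cdot)$ denote the mean rewards. Define
$$\tilde\theta=\bar r(c)\,c+\sum_{i=1}^{d-1}\frac{\bar r(a_i^+)-\bar r(a_i^-)}{2s}\,v_i.$$
Let $\hat\theta_{k+1}$ be a nearest unit vector to $\tilde\theta$, so that $\|\hat\theta_{k+1}-\theta\|\le2\|\tilde\theta-\theta\|$.

Condition on the history before the epoch. Every arm $a$ of the epoch has $\|a-c\|^2\le2s^2$, and therefore
$$1-\langle a,\theta\rangle^2\le2\Delta(a)=\|a-\theta\|^2\le V:=2\|c-\theta\|^2+4s^2.\tag{9}$$
In the basis $(c,v_1,\dots,v_{d-1})$, each coordinate of $\tilde\theta-\theta$ is a sum of martingale differences. The first has second moment at most $V/q$, and each of the others has second moment at most $V/(2s^2q)$. The total is at most $dV/(s^2q)=V/24$.

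Consequently, $m_k=\mathbb E\|\hat\theta_k-\theta\|^2$ satisfies
$$m_0\le4,\qquad m_{k+1}\le\frac{2m_k+4\cdot2^{-k}}6 .$$
By induction, $m_k\le4\cdot2^{-k}$. By (9), each round of epoch $k$ has expected regret at most $6\cdot2^{-k}$.

The length of the epoch is deterministic and lies between $24d^22^k$ and $48d^22^k$. Each epoch thus costs at most $288d^2$, and at most $1+\log_2(1+T/d^2)$ epochs begin by round $T$. This proves the upper bound for $T\ge d^2$. For $T<d^2$, use $\mathrm{Reg}_T\le2T$. ∎

### D.2 Lower Bound

Let $r_t\in\{-1,1\}$ have mean $\langle a_t,\theta\rangle$, so that (Var) holds with equality. Put $p=d-1$ and $\theta=\psi(z)$. Let the coordinates of $z$ be independent, with density $\beta^{-1}\cos^2(\pi x/(2\beta))$ on $[-\beta,\beta]$, where $\beta=1/(2\sqrt p)$. Then $\|z\|\le1/2$, and the joint density $w$ satisfies
$$\mathbb E\|\nabla\log w(z)\|^2=p\pi^2/\beta^2=4\pi^2p^2 .$$

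Condition on the algorithm's seed, and let $Y=(r_1,\dots,r_{t-1})$. Its likelihood
$$P_z(Y)=\prod_{s<t}\frac{1+r_s\langle a_s,\psi(z)\rangle}2$$
is smooth in $z$. Only finitely many arms can occur before round $t$, so for almost every $z$ the likelihood is positive for all $Y$.

For such $z$, the score $\nabla_z\log P_z(Y)$ is a sum of martingale differences. By (6), the conditional second moment of term $s$ is
$$\frac{\|J^\top a_s\|^2}{1-\langle a_s,\theta\rangle^2}=\frac{\|J^\top(a_s-\langle a_s,\theta\rangle\theta)\|^2}{\|a_s-\langle a_s,\theta\rangle\theta\|^2}\le\frac43 .$$

Let $\hat z(Y)$ consist of the first $p$ coordinates of $a_t$. Since $w$ vanishes on the boundary of the cube, integration by parts gives
$$\mathbb E\big\langle\hat z-z,\ \nabla_z\log\big(w(z)P_z(Y)\big)\big\rangle=p.$$
The score has mean zero given $z$. Cauchy–Schwarz therefore yields the van Trees inequality (Gill and Levit, 1995):
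$$\mathbb E\|\hat z-z\|^2\ge\frac{p^2}{4\pi^2p^2+\frac43(t-1)}.$$

Finally, $\Delta(a_t)\ge\|\hat z-z\|^2/2$. Summing over rounds,
$$\mathbb E\,\mathrm{Reg}_T\ge\frac1{8\pi^2}\sum_{t=1}^T\frac{p^2}{p^2+t-1}\ge\frac{p^2}{8\pi^2}\log\Big(1+\frac T{p^2}\Big)\ge\frac{d^2}{32\pi^2}\log\Big(1+\frac T{d^2}\Big).$$
This holds on average over $z$, and hence for some $\theta$. ∎
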